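\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sparse Recovery: Convergence for the Square of $\ell_1/\ell_2$ Norms Without a Boundedness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\tau_2$-model recovers a sparse signal by minimizing the squared ratio of the $\ell_1$ and $\ell_2$ norms under a data constraint. Jia, Prater-Bennette, Shen and Tripp proved that a linearized Dinkelbach iteration for this model converges to a stationary point, provided that its iterates are bounded. We show that the iterates can be unbounded, and that an additional step of linear algebra removes the proviso. The resulting algorithm converges for every full spark sensing matrix, hence for almost every matrix, whatever the data, the noise level and the starting point. For these matrices the model always has a solution.

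For Gaussian matrices we prove that the original iteration is bounded and we identify its limit. Started from the $\ell_1$ solution, it recovers an $s$-sparse signal in $\R^n$ in a bounded number of steps, stably under noise, from fewer measurements than $\ell_1$ minimization needs. For Laplace amplitudes and $s=o(n)$, it has a sharp threshold at $s\log(n/s)$ measurements, half of the $\ell_1$ threshold.
\end{abstract}

\section{Introduction}

In compressive sensing one observes a vector $b\in\R^m$ within distance $\epsilon$ of $Ax$, where $A\in\R^{m\times n}$ and $m<n$, and one seeks the sparse signal $x$. The candidates form the set
\[
C=\{x\in\R^n:\|Ax-b\|_2\le\epsilon\}.
\]
The standard method minimizes the $\ell_1$ norm over $C$; we call any minimizer an \emph{$\ell_1$ solution}. A scale-invariant alternative is the ratio $\ell_1/\ell_2$ \cite{RWDL,WYRL}, whose square measures the effective number of nonzero entries \cite{Lopes}. Jia, Prater-Bennette, Shen and Tripp \cite{JPST} studied the \textbf{$\tau_2$-model}
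\begin{equation}\label{P}\tag{$P_\epsilon$}
\inf\Big\{\tau_2(x)=\frac{\|x\|_1^2}{\|x\|_2^2}:x\in C\Big\}
\end{equation}
and derived from Dinkelbach's procedure the iteration
\begin{equation}\label{L}\tag{$L$}
x^{(k+1)}\in\argmin_{z\in C}\big\{\|z\|_1^2-2\tau_2(x^{(k)})\langle x^{(k)},z\rangle\big\}.
\end{equation}
Their main result \cite[Theorem~2]{JPST} states that if this sequence is bounded, then it converges to a stationary point of \eqref{P}.

The hypothesis concerns the output of the algorithm, and it is not automatic, because $C$ is unbounded while $\tau_2\le n$. Related analyses share it. Zeng, Yu and Pong \cite{ZYP} prove linear convergence of the noiseless algorithm of \cite{WYRL} when its iterates are bounded. Zhang, Chen, Li and Zhou \cite{ZCLZ} treat a penalized $\tau_2$-model and assume a compact level set. The analysis of Zhao, Hu and Wang \cite{ZHW} rests on the abstract theorem of \cite{ABS}, which needs a cluster point. Existence of a minimizer is proved in \cite{ZYP,JPST} under a spherical section property, together with the existence of a sufficiently sparse feasible point.

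The conclusion, in turn, does not relate the limit to the signal. Recovery guarantees for ratio models, such as \cite{RWDL,XNTW,ZHW}, concern local or global minimizers and not the point that an algorithm reaches. Yin and Xin \cite{YX} give recovery results for iterative $\ell_1$ schemes with other penalties. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} show that a two-step reweighted method passes the $\ell_1$ phase transition for certain amplitude distributions. We know of no such result for an $\ell_1/\ell_2$ algorithm.

We improve both the hypothesis and the conclusion. First, we add to \eqref{L} a support reduction step, which is used only outside a ball of arbitrary radius. For every full spark matrix, the new algorithm converges from every starting point (Theorem~\ref{thm:conv}). This contains \cite[Theorem~2]{JPST}, and an example shows that some modification of \eqref{L} is unavoidable. Second, for Gaussian matrices we show that \eqref{L} itself, started at an $\ell_1$ solution, reaches the signal in ranges where $\ell_1$ minimization fails. This holds at every sparsity ratio (Theorem~\ref{thm:prop}). For sublinear sparsity the saving is a constant factor, which we determine exactly for Laplace amplitudes (Theorem~\ref{thm:sub} and Corollary~\ref{cor}).

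Section~\ref{sec:prel} recalls the iteration and gives a divergent example. Section~\ref{sec:red} introduces support reduction and proves that solutions exist. Section~\ref{sec:alg} contains the algorithm and its convergence, Section~\ref{sec:gauss} treats Gaussian measurements, and Section~\ref{sec:concl} concludes.

\section{Dinkelbach's Procedure and Its Linearization}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the size of $\supp(x)$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns of $A$ indexed by $S$. Throughout, $A$ has full row rank and $0\le\epsilon<\|b\|$, so $C$ is nonempty and $0\notin C$.

The matrix $A$ has \emph{full spark} if any $m$ of its columns are linearly independent. This holds for almost every matrix. It also holds almost surely for the oversampled DCT matrices tested in \cite{JPST}, since their maximal minors are nonzero analytic functions of the sampling points.

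Dinkelbach's procedure \cite{Dink} replaces the ratio at a point $x$ by the difference $\|z\|_1^2-\tau_2(x)\|z\|^2$. Linearizing the second term at $x$ leads to
\[
T(x)=\argmin_{z\in C}\{\|z\|_1^2-2\langle\Phi(x),z\rangle\},\qquad \Phi(x)=\tau_2(x)x .
\]
This set is nonempty by coercivity. A \emph{run} of \eqref{L} is any sequence in $C$ with $x^{(k+1)}\in T(x^{(k)})$.

Let $G=\tau_2+\iota_C$, where $\iota_C$ is the indicator function of $C$. At $z\in C$ its limiting subdifferential is
\begin{equation}\label{subdiff}
\partial G(z)=\|z\|^{-2}\big(\partial\|\cdot\|_1^2(z)-2\Phi(z)\big)+\partial\iota_C(z);
\end{equation}
see \cite{JPST} or \cite[(4.6)]{ZYP}. The point $z$ is \emph{stationary} if $0\in\partial G(z)$. In that case \eqref{subdiff} shows that the directional derivative $\tau_2'(z;y-z)$ is nonnegative for all $y\in C$.

The next lemma collects estimates from \cite{JPST}. We will need the descent inequality on a whole segment.

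\begin{lemma}\label{lem:basic}
Let $x\in C$ and $x^+\in T(x)$. The following statements hold.
\begin{itemize}
\item[(i)] $\tau_2(z)\le\tau_2(x)\big(1-\|z-x\|^2/\|z\|^2\big)$ for every $z\in[x,x^+]$.
\item[(ii)] $\|x^+\|\le 2n\|x\|$.
\item[(iii)] $2\|x^+\|^{-2}(\Phi(x)-\Phi(x^+))\in\partial G(x^+)$.
\end{itemize}
\end{lemma}

\begin{proof}
The objective defining $T(x)$ is convex, so on $[x,x^+]$ it is at most its value $-\tau_2(x)\|x\|^2$ at $x$. Thus
\[
\|z\|_1^2\le\tau_2(x)\big(2\langle x,z\rangle-\|x\|^2\big)=\tau_2(x)\big(\|z\|^2-\|z-x\|^2\big).
\]
This gives (i), and also (ii) because $\tau_2\le n$. Item (iii) is the optimality condition for $x^+$ combined with \eqref{subdiff}.
\end{proof}

Neither full spark nor the $\ell_1$ starting point guarantees boundedness.

\begin{example}\label{ex}
In $\R^{18}$ let $w=(120,100,1,\dots,1)$ and $x^{(0)}=(0,4,1,\dots,1)$. Let $A\in\R^{17\times18}$ have kernel $\R w$, and let $b=Ax^{(0)}$ and $\epsilon=0$. Since $w$ has no zero entry, $A$ has full spark. Since $120>100+16$, the point $x^{(0)}$ is the unique $\ell_1$ solution. For $t\ge0$,
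\[
\tau_2(x^{(0)}+tw)=\frac{(20+236t)^2}{32+832t+24416t^2},
\]
and the right derivative has the sign of $-768-390144t$. Hence no point of this ray is stationary.

If $x^{(k)}=x^{(0)}+t_kw$ with $t_k\ge0$, the convex objective in \eqref{L} also has a negative right derivative at $t_k$, so $t_{k+1}>t_k$. A finite limit of $t_k$ would give a stationary point by Lemma~\ref{lem:basic}(iii). Therefore $\|x^{(k)}\|\to\infty$.
\end{example}

\section{Theoretical Analysis for the $\tau_2$-Model with Full Spark}\label{sec:red}

In this section $A$ has full spark. Then
\[
\Sigma=\{x\in C:\|x\|_0\le m\}
\]
is nonempty and compact, because each $A_S$ with $|S|=m$ is invertible. Put $M_0=\max_{x\in\Sigma}\|x\|$.

\subsection{Support Reduction}

We will move any feasible point into $\Sigma$ without increasing $\tau_2$. The method is the classical reduction to a basic solution in linear programming, applied after a homogenization in the spirit of Charnes and Cooper \cite{CC}. The essential point is that the homogenizing factor is allowed to change sign, which costs nothing because $\tau_2$ is even.

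\begin{algorithm}[Support reduction]\label{alg:red}
Given $z\in C$, put $V=\{u:Au\in\R Az\}$ and $u=z$. While $\|u\|_0>m$:
\begin{itemize}
\item[(a)] choose $0\ne d\in V$ with $\supp(d)\subset\supp(u)$, $\langle\sgn(u),d\rangle=0$ and $\langle u,d\rangle\ge0$;
\item[(b)] replace $u$ by $u+td$, where $t=\min\{-u_i/d_i:u_id_i<0\}$.
\end{itemize}
Finally, write $Au=cAz$ and return $P(z)=u/c$.
\end{algorithm}

\begin{proposition}\label{prop:red}
Algorithm~\ref{alg:red} is well defined and makes at most $n-m$ passes. For any choices made in it, the following statements hold.
\begin{itemize}
\item[(i)] $P(z)\in\Sigma$ and $\tau_2(P(z))\le\tau_2(z)$, with strict inequality if $\|z\|_0>m$.
\item[(ii)] With $c_1=1+M_0\|A\|/(\|b\|-\epsilon)$,
\[
\|P(z)-z\|^2\le nc_1^2\|z\|^2\big(\tau_2(z)-\tau_2(P(z))\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
The space $V$ has codimension $m-1$. Step (a) therefore asks for a nonzero solution of $m$ homogeneous equations in at least $m+1$ unknowns, followed by a choice of sign. Since $\langle\sgn(u),d\rangle=0$, some $u_id_i$ is negative. Step (b) reverses no sign, removes at least one index from the support, and preserves $\|u\|_1$. Moreover,
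\begin{equation}\label{gain}
\|u+td\|^2-\|u\|^2\ge\|td\|^2>0.
\end{equation}
The final $u$ is nonzero and has at most $m$ nonzero entries. Full spark gives $Au\ne0$, so $c\ne0$.

Item (i). We have $AP(z)=Az$, so $P(z)\in\Sigma$. The rest follows from $\tau_2(P(z))=\tau_2(u)$ and \eqref{gain}.

Item (ii). Summing \eqref{gain} over the passes and using the Cauchy--Schwarz inequality gives $\|u-z\|^2\le n(\|u\|^2-\|z\|^2)$. As $\|u\|_1=\|z\|_1$ and $\tau_2(u)\ge1$,
\[
\tau_2(z)-\tau_2(u)=\tau_2(u)\frac{\|u\|^2-\|z\|^2}{\|z\|^2}\ge\frac{\|u-z\|^2}{n\|z\|^2}.
\]
Next, $(c-1)Az=A(u-z)$ and $\|Az\|\ge\|b\|-\epsilon$. The identity $P(z)-z=(u-z)+(1-c)P(z)$ then gives $\|P(z)-z\|\le c_1\|u-z\|$.
\end{proof}

In Example~\ref{ex}, support reduction sends every point $x^{(0)}+tw$ with $t>0$ to the $2$-sparse point $x^{(0)}-w$. Here $c<0$: the reduction passes through infinity and returns from the other end of the feasible line.

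\subsection{Existence of Solutions for Problem~\eqref{P}}

Support reduction settles existence with no assumption of sparsity.

\begin{theorem}\label{thm:exist}
If $A$ has full spark, then \eqref{P} has an optimal solution for every $b$ and every $0\le\epsilon<\|b\|$. Every optimal solution has at most $m$ nonzero entries.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:red}(i), the infimum over $C$ equals the minimum over the compact set $\Sigma$, and no point outside $\Sigma$ attains it.
\end{proof}

\section{A Convergent Algorithm for the $\tau_2$-Model}\label{sec:alg}

We now combine \eqref{L} with support reduction.

\begin{algorithm}\label{alg:main}
Choose $x^{(0)}\in C$ and $R\in[0,\infty)$. For $k=0,1,2,\dots$:
\begin{itemize}
\item[(a)] find $z^{(k+1)}\in T(x^{(k)})$;
\item[(b)] set $x^{(k+1)}=z^{(k+1)}$ if $\|z^{(k+1)}\|\le R$, and $x^{(k+1)}=P(z^{(k+1)})$ otherwise.
\end{itemize}
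\end{algorithm}

The radius needs no tuning. Every value is allowed, including $R=0$, and the reduction may be called infinitely often.

Since $G$ is semialgebraic, it has the Kurdyka--\L ojasiewicz property, which we use in the uniform form of \cite[Lemma~6]{BST}. Suppose that $G$ equals a constant $\bar G$ on a compact set $\Omega$. Then there are $r>0$ and a continuous concave function $\varphi$ on $[0,r)$, of class $C^1$ on $(0,r)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{KL}
\varphi'(G(z)-\bar G)\operatorname{dist}(0,\partial G(z))\ge1
\end{equation}
whenever $\operatorname{dist}(z,\Omega)<r$ and $\bar G<G(z)<\bar G+r$.

\begin{theorem}\label{thm:conv}
Let $A$ have full spark. For every $b$, every $0\le\epsilon<\|b\|$ and every sequence generated by Algorithm~\ref{alg:main}, the following statements hold.
\begin{itemize}
\item[(i)] $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$, and $x^{(k)}$ converges to a stationary point $\bar x$ of $G$.
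\item[(ii)] If $R=0$, then $\|\bar x\|_0\le m$.
\item[(iii)] If $R=0$, $\epsilon=0$, $m\ge2$, and $b$ lies outside a null set depending only on $A$, then $\bar x$ is a strict local minimizer of $G$.
\end{itemize}
\end{theorem}

\begin{proof}
Item (i). For $k\ge1$ we have $\|x^{(k)}\|\le\max\{R,M_0\}$. By Lemma~\ref{lem:basic}(ii), both sequences stay in a compact subset of $C$, on which $\Phi$ is Lipschitz and the norm is bounded away from zero. Put $G_k=G(z^{(k)})$. Then $G_k\ge G(x^{(k)})\ge G_{k+1}$, so $G_k$ decreases to a limit $\bar G$. Let $d_k=(G_k-G_{k+1})^{1/2}$. Proposition~\ref{prop:red}(ii) and Lemma~\ref{lem:basic} give a constant $c$ with
\begin{equation}\label{H}
\|x^{(k)}-z^{(k)}\|+\|z^{(k+1)}-x^{(k)}\|\le cd_k,\qquad
\operatorname{dist}(0,\partial G(z^{(k+1)}))\le cd_k .
\end{equation}

We show that $\sum d_k<\infty$, following \cite{ABS,BST}. This is clear if some $G_k$ equals $\bar G$. Otherwise, apply \eqref{KL} with $\Omega$ the set of cluster points of $z^{(k)}$, and write $\varphi_k=\varphi(G_k-\bar G)$. For large $k$, concavity and \eqref{H} give
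\[
d_k^2\le cd_{k-1}(\varphi_k-\varphi_{k+1}),\quad\text{hence}\quad 2d_k\le d_{k-1}+c(\varphi_k-\varphi_{k+1}).
\]
Summation proves the claim. By \eqref{H}, the two sequences have finite length and a common limit $\bar x$. Since $G$ is continuous on $C$, the second estimate in \eqref{H} gives $0\in\partial G(\bar x)$.

Item (ii). For $R=0$, all iterates after $x^{(0)}$ lie in the closed set $\Sigma$.

Item (iii). Let $|S|=m$ and $j\notin S$. Denote by $d^{j,\pm}$ the vector of $\ker A$ supported in $S\cup\{j\}$ whose $j$th entry is $\pm1$. For such a vector $d$ and for $\sigma\in\{-1,1\}^S$, consider the quadratic form
\[
Q(y)=(1+\langle\sigma,d_S\rangle)\|y\|^2-\langle\sigma,y\rangle\langle d_S,y\rangle,\qquad y\in\R^S.
\]
It is not identically zero: if it vanishes at a nonzero $y\perp\sigma$, then $\langle\sigma,d_S\rangle=-1$ and $Q(\sigma)=m$. So for almost every $b$, no vector $A_S^{-1}b$ has a zero entry or is a zero of one of the finitely many forms attached to $S$.

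For such $b$, the limit $\bar x$ has a support $S$ of size $m$. With $\sigma=\sgn(\bar x)$, each derivative $\tau_2'(\bar x;d^{j,\pm})$ is a positive multiple of the corresponding $Q(A_S^{-1}b)$. It is nonnegative by stationarity, and hence positive. Every nonzero $h\in\ker A$ equals $\sum|h_j|d^{j,\sgn h_j}$, summed over $j\in\supp(h)\setminus S$. Outside $S$ the summands have disjoint supports, so
\[
\tau_2'(\bar x;h)=\sum|h_j|\,\tau_2'(\bar x;d^{j,\sgn h_j})>0.
\]
As $\tau_2$ is Lipschitz near $\bar x$, this proves strict local minimality.
\end{proof}

A bounded run of \eqref{L} is a sequence of Algorithm~\ref{alg:main} for large $R$. The reduction is then never called, and the proof of (i) does not use full spark. This recovers \cite[Theorem~2]{JPST}.

\section{Recovery from Gaussian Measurements}\label{sec:gauss}

We return to the unmodified iteration \eqref{L}. In this section $x$ is a deterministic signal with support $S$ of size $s$, and $A$ has independent $\mathcal N(0,1/m)$ entries. ``With high probability'' means with probability tending to one as $n\to\infty$.

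\begin{definition}\label{def}
Let $K$ be a positive integer. The matrix $A$ is \emph{$K$-good} for $x$ if, whenever $\|Ax-b\|\le\epsilon\le\|x\|/K$, every run of \eqref{L} started at an $\ell_1$ solution satisfies
\[
\|x^{(k)}-x\|\le K\epsilon\qquad\text{for all }k\ge K.
\]
\end{definition}

Such a run is bounded, so it converges to a stationary point within $K\epsilon$ of the signal. For $\epsilon=0$ it reaches the signal exactly in at most $K$ steps.

By scaling, we assume $\|x\|=1$. Put
\[
\ell(z)=\|z\|_1/\sqrt s,\qquad \rho(z)=\ell(z)/\|z\|,\qquad \Psi(z)=\rho(z)^2z .
\]
Then $\ell(z_S)\le\|z\|$, and $T(z)$ is the set of minimizers over $C$ of $J_z(u)=\ell(u)^2-2\langle\Psi(z),u\rangle$. The directional derivative of $\rho$ at $x$ is
\[
D(h)=\langle v,h\rangle+\ell(h_{S^c}),\qquad v=\sgn(x)/\sqrt s-\ell(x)x,\qquad \|v\|^2=1-\ell(x)^2 .
\]
For the $\ell_1$ norm, the corresponding vector $\sgn(x)/\sqrt s$ has length one. The shorter length of $v$ is the source of the saving.

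We use two standard consequences of Gordon's inequalities \cite{G85,G88} and Gaussian concentration. Here $g$ is a standard Gaussian vector, $w(U)=\E\sup_{u\in U}\langle g,u\rangle$, and $y>0$.
\begin{itemize}
\item[(F1)] For a closed subset $U$ of the unit sphere, with probability at least $1-e^{-y^2/2}$,
\[
\inf_{u\in U}\|Au\|\ge\big(\sqrt{m-1}-w(U)-y\big)/\sqrt m.
\]
\item[(F2)] Let $\Gamma$ be a standard Gaussian matrix with $d$ columns, and let $F\le L\|\cdot\|$ be a norm. With probability at least $1-2e^{-y^2/2}$, all unit vectors $u$ satisfy $|F(\Gamma u)-\E F(g)|\le L(\sqrt d+y)$.
\end{itemize}
As in \cite{CRPW,ALMT}, we bound widths by choosing $t>0$ and a vector $\xi=\xi(g)$, and using
\begin{equation}\label{width}
w(U)\le(\E\|g-t\xi\|^2)^{1/2}+t\,\E\sup_{u\in U}\langle\xi,u\rangle .
\end{equation}
For $i\notin S$ we always let $\xi_i$ be the projection of $g_i/t$ onto $[-1,1]$. Then $\E(g_i-t\xi_i)^2=\chi(t)$, where $\chi(t)=\E(|g_1|-t)_+^2\le e^{-t^2/2}$.

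\subsection{Behavior Near the Signal}

Write $\err(z)=\|z-x\|+|\ell(z)-\ell(x)|$. One step suffices once this error is below a constant that does not depend on the dimension.

\begin{lemma}\label{lem:local}
For each $\gamma\in(0,1]$ there is $\delta\in(0,1)$ with the following property. Suppose that $\ell(x)\ge\gamma$, that for some $L>0$
\begin{equation}\label{sharp}
D(h)\ge\gamma\|h\|-L\|Ah\|\qquad\text{for all }h\in\R^n,
\end{equation}
and that $\|Ax-b\|\le\epsilon\le\gamma\delta/(12L)$. If a run has $\err(x^{(j)})\le\delta$, then $\|x^{(k)}-x\|\le4L\epsilon/\gamma$ for all $k>j$.
\end{lemma}

\begin{proof}
Since $\ell(x)\le1=\|x\|$, we can choose $\delta$, depending only on $\gamma$, so that $\err(z)\le\delta$ implies $\|\Psi(z)-\Psi(x)\|\le\gamma^2/2$. For such $z$, let $x+h\in T(z)$ and $\Delta=\ell(x+h)-\ell(x)$. From $J_z(x+h)\le J_z(x)$ we get
\[
2\ell(x)\Delta\le2\langle\Psi(z),h\rangle\le2\ell(x)^2\langle x,h\rangle+\gamma^2\|h\| .
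\]
Together with the convexity of $\ell$ and $\|Ah\|\le2\epsilon$, this yields
\[
\gamma\|h\|-2L\epsilon\le D(h)\le\Delta-\ell(x)\langle x,h\rangle\le\gamma\|h\|/2 .
\]
Hence $\|h\|\le4L\epsilon/\gamma$. Also $-\|h\|\le\Delta\le2\|h\|$, so $\err(x+h)\le3\|h\|\le\delta$. The claim follows by induction.
\end{proof}

\subsection{Proportional Sparsity}

When $s/n\to\nu\in(0,1)$, noiseless $\ell_1$ minimization has its phase transition at
\[
\psi(\nu)=\min_{t\ge0}\{\nu(1+t^2)+(1-\nu)\chi(t)\}.
\]
In particular, it fails with high probability if $\limsup m/n<\psi(\nu)$ \cite{DT,ALMT}. To pass this threshold we follow the plan of \cite{KXAH}: slightly below it, the $\ell_1$ solution is still close to the signal, and a second convex program can correct it.

\begin{theorem}\label{thm:prop}
For every $\nu\in(0,1)$ and $\kappa\in(0,1]$ there are $\eta>0$ and $K$ with the following property. If $s/n\to\nu$, $\tau_2(x)\ge\kappa s$ and $m\ge(\psi(\nu)-\eta)n$, then $A$ is $K$-good for $x$ with high probability.
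\end{theorem}

\begin{proof}
Let $t$ attain $\psi=\psi(\nu)$. Since $\chi(0)=1$ and $\chi'(0)<0$, we have $t>0$ and $\psi<1$.

First let $U_1=\{u:\|u\|=1,\ D(u)\le\gamma\}$. With $\xi_S=\sqrt s\,v$ we have $\langle\xi,u\rangle\le\sqrt sD(u)$. Since $\|v\|^2\le1-\kappa$, \eqref{width} gives
\[
w(U_1)/\sqrt n\le\sqrt{\psi-t^2\nu\kappa}+t\gamma+o(1).
\]
Fix $\gamma\in(0,\sqrt\kappa\,]$ so that the limit of the right side is less than $\sqrt\psi$. Let $\delta$ be given by Lemma~\ref{lem:local}, and put $r=\delta/2$.

Next let $U_2=\{u:\|u\|=1,\ \|x+ru\|_1\le\|x\|_1\}$, $M=2/(\nu r)$ and $\pi_M=\mathbb P(g_1<-M)$. For $i\in S$ take $\xi_i=0$ if $g_i\sgn(x_i)<-M$, and $\xi_i=\sgn(x_i)$ otherwise. In the first case, $(g_i-t\xi_i)^2$ is at least $2tM$ smaller than $(g_i-t\sgn(x_i))^2$. Therefore
\[
\E\|g-t\xi\|^2\le n\big(\psi-2tM\pi_M\nu+o(1)\big).
\]
As $\|\xi\|_\infty\le1$, every $u\in U_2$ satisfies $\langle\xi,u\rangle\le(\|x\|_1-\langle\xi,x\rangle)/r$. The right side has mean $\pi_M\|x\|_1/r\le\pi_M\sqrt n/r$. Using $\sqrt{\psi-y}\le\sqrt\psi-y/2$ for $0\le y\le\psi$, we obtain
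\[
w(U_2)/\sqrt n\le\sqrt\psi-tM\pi_M\nu+t\pi_M/r+o(1)=\sqrt\psi-t\pi_M/r+o(1).
\]

By (F1), there are $\eta,c>0$, depending only on $\nu$ and $\kappa$, such that for $m\ge(\psi-\eta)n$ we have $\|Au\|\ge c$ on $U_1\cup U_2$ with high probability. Since $D\ge-1$ on the unit sphere, \eqref{sharp} then holds with $L=2/c$.

Let $x+h$ be an $\ell_1$ solution and let $\epsilon<cr/2$. If $\|h\|\ge r$, then $h/\|h\|\in U_2$ by convexity, which gives the contradiction $2\epsilon\ge\|Ah\|\ge cr$. Thus $\|h\|<r$ and $\ell(x)-r\le\ell(x+h)\le\ell(x)$. So $\err(x+h)\le\delta$, and Lemma~\ref{lem:local} applies with $j=0$.
\end{proof}

The condition $\tau_2(x)\ge\kappa s$ holds for entries of equal magnitude. For some $\kappa$, it also holds with high probability when the nonzero entries are drawn independently from a fixed law with finite variance. The gain $\eta$ given by this proof is small.

\subsection{Sublinear Sparsity}

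We obtain a large gain by following the iteration from a starting point far from the signal. In this subsection,
\[
s\to\infty,\qquad n/s\to\infty,\qquad \frac{m}{2s\log(n/s)}\to\theta\in(0,\infty),\qquad \mu=\sqrt\theta .
\]
The $\ell_1$ threshold is $\theta=1$. We assume that the empirical law of $\sqrt s|x_i|$, $i\in S$, converges weakly to the law of a variable $X$ that has a positive density on $(0,\infty)$ and satisfies $\E X^2=1$.

The next lemma gives forms of the spherical section property and of the $\ell_1$ quotient property \cite{Woj} whose constants match.

\begin{lemma}\label{lem:gauss}
There is a sequence $\delta_n\to0$ such that the following hold with high probability.
\begin{itemize}
\item[(A1)] $\ell(h_{S^c})+\mu\|Ah\|\ge(\mu-\delta_n)\|h\|$ for all $h\in\R^n$.
\item[(A2)] For each $u$ supported in $S$ there is $h\in\ker A$ with $h_S=u$ and $\ell(h_{S^c})\le(\mu+\delta_n)\|u\|$.
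\end{itemize}
\end{lemma}

\begin{proof}
Let $t=\sqrt{2\log(n/s)}$, so that $t\sqrt s\sim\sqrt m/\mu$. For $y\ge0$ let $U_y=\{u:\|u\|=1,\ \ell(u_{S^c})\le y\}$. Taking $\xi_S=0$ in \eqref{width} gives
\[
w(U_y)\le\sqrt{2s}+ty\sqrt s=(y/\mu+o(1))\sqrt m .
\]
By (F1), $y+\mu\|Au\|\ge\mu-o(1)$ on $U_y$ with high probability. Apply this on a finite grid of $[0,\mu]$ whose mesh tends to zero slowly. This proves (A1).

For (A2), let $F$ be the mean of the $m$ largest absolute entries of a vector in $\R^{n-s}$. It is a norm with $F\le\|\cdot\|_\infty$ and $F\le\|\cdot\|/\sqrt m$. Splitting the coordinates into $m$ blocks shows that
\[
\E F(g)\ge\E\max_{i\le(n-s)/m}|g_i|=(1-o(1))t .
\]
By (F2), with high probability $\|A_{S^c}^\top y\|_\infty\ge(1-o(1))t\|y\|/\sqrt m$ for all $y\in\R^m$. By duality, every $y$ equals $A_{S^c}h'$ for some $h'$ with $\ell(h')\le(\mu+o(1))\|y\|$. Take $y=-Au$, and note that $\|A_S\|\le1+o(1)$ with high probability, again by (F2).
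\end{proof}

Let $\Pi_\lambda=\operatorname{prox}_{\lambda\ell}$, which is soft thresholding at level $\lambda/\sqrt s$. Define
\[
a(\lambda)=\E(X-\lambda)_+,\quad q(\lambda)=\E(X-\lambda)_+^2,\quad p=q+\lambda a,\quad \phi=\arccos(p/\sqrt q).
\]
The empirical second moments equal $\E X^2$. Hence these four quantities are the limits of $\ell(\Pi_\lambda x)$, $\|\Pi_\lambda x\|^2$, $\langle x,\Pi_\lambda x\rangle$ and the angle between $x$ and $\Pi_\lambda x$. The function $\phi$ is strictly increasing, since by the Cauchy--Schwarz inequality
\begin{equation}\label{phi}
\Big(\log\frac q{p^2}\Big)'=\frac{2\lambda\,\big(q\,\mathbb P(X>\lambda)-a^2\big)}{pq}>0\qquad(\lambda>0).
\end{equation}

If $\theta<1$, let $\lambda_0$ be the unique solution of $\E\min\{X/\lambda,1\}^2=\theta$. If $\theta\ge1$, let $\lambda_0=0$. We write $a_i,p_i,q_i,\phi_i$ for values at $\lambda_i$, and put
\[
c_0=1+\frac{2\lambda_0a_0}{q_0},\quad N_0=a_0+\theta\lambda_0,\quad N_1=c_0a_0+\theta\lambda_0,\quad W=2c_0N_0^2-N_1^2 .
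\]
We say that \emph{condition} (C) holds if $\theta>1-(\E X)^2$, $W>0$, and there is $\lambda_1>\lambda_0$ with
\begin{gather}
\tan\phi(\lambda)<\mu\lambda\qquad\text{for }0<\lambda\le\lambda_1,\label{C1}\\
\bar\rho:=\frac{N_0^2}{\sqrt{q_0W}}\;<\;\rho^*:=\frac{a_1}{\sqrt{q_1}}+\mu\sin\phi_1 .\label{C2}
\end{gather}
In the proof, $\bar\rho$ bounds the ratio after one step, and $\rho^*$ is the height of a barrier around the signal. Inequality \eqref{C1} prevents the iteration from stalling inside the barrier.

\begin{theorem}\label{thm:sub}
In the setting of this subsection, the following statements hold.
\begin{itemize}
\item[(i)] Under condition (C) there is $K$, independent of $n$, such that $A$ is $K$-good for $x$ with high probability.
\item[(ii)] If $\theta<1-(\E X)^2$, $b=Ax$ and $\epsilon=0$, then with high probability $x$ is not stationary, and no run converges to $x$ from any starting point.
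\end{itemize}
\end{theorem}

\begin{proof}
Item (i). It suffices to find $K$ such that, for large $n$, every matrix satisfying (A1) and (A2) is $K$-good. Suppose there is no such $K$. Then along a subsequence there are such matrices, integers $K_n\to\infty$, and runs with $\epsilon\le1/K_n$ that violate Definition~\ref{def} for $K_n$. We work along this subsequence. Bounds are uniform in $n$, and $o(1)$ for vectors refers to the Euclidean norm.

Define the $(1+\mu)$-Lipschitz function
\[
f(z)=\ell(z_S)+\mu\|z-x\| .
\]
By (A1),
\begin{equation}\label{lower}
\ell(z)\ge f(z)-\delta_n\|z-x\|-2\mu\epsilon\qquad(z\in C).
\end{equation}
Given a bounded $u$ supported in $S$, apply (A2) to $u-x$ and put $\hat u=x+h$. By (A1), $(\mu-\delta_n)\|h\|\le\ell(h_{S^c})\le(\mu+\delta_n)\|h_S\|$. Therefore
\begin{equation}\label{lift}
\hat u\in C,\qquad \hat u_S=u,\qquad \hat u=u+o(1),\qquad \ell(\hat u)=f(u)+o(1).
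\end{equation}
We also use the $(1/\lambda)$-strongly convex functions
\[
f_\lambda(z)=\ell(z_S)+\frac{\|z-x\|^2}{2\lambda}+\frac{\theta\lambda}2 .
\]
They satisfy $f_\lambda(z)\ge f(z)$, with equality when $\|z-x\|=\mu\lambda$.

\emph{Step 1: the starting point.} The minimizer of $f_\lambda$ is $\Pi_\lambda x$. The minimum values are uniformly Lipschitz in $\lambda$, so they converge, uniformly on bounded intervals, to
\[
H(\lambda)=a(\lambda)+\frac{\E\min\{X,\lambda\}^2}{2\lambda}+\frac{\theta\lambda}2,\qquad H(0)=\E X .
\]
Since $2H'(\lambda)=\theta-\E\min\{X/\lambda,1\}^2$, the unique minimizer of $H$ is $\lambda_0$. Moreover, $H(\lambda_0)=N_0=\lim f(\Pi_{\lambda_0}x)$.

By \eqref{lift}, $\ell(x^{(0)})\le N_0+o(1)$, so $x^{(0)}$ is bounded by \eqref{lower}. With $\lambda=\|x^{(0)}-x\|/\mu$, strong convexity and \eqref{lower} give
\[
H(\lambda)+\frac{\|x^{(0)}-\Pi_\lambda x\|^2}{2\lambda}\le\ell(x^{(0)})+o(1)\le H(\lambda_0)+o(1),
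\]
where the fraction is read as zero if $\lambda=0$. Thus $\lambda\to\lambda_0$ and
\begin{equation}\label{start}
x^{(0)}=\Pi_{\lambda_0}x+o(1),\qquad \ell(x^{(0)})\to N_0 .
\end{equation}

\emph{Step 2: the iterates are trapped.} The vector $\zeta=(x-\Pi_{\lambda_1}x)/\lambda_1$ satisfies $\langle\zeta,z\rangle\le\ell(z_S)$ for all $z$. Its component along $x$ tends to $(1-p_1)/\lambda_1\ge0$, and its orthogonal component has length tending to $\sqrt{q_1-p_1^2}/\lambda_1$. Also,
\[
(1-p_1)\cos\phi_1-\sqrt{q_1-p_1^2}\,\sin\phi_1=\frac{p_1-q_1}{\sqrt{q_1}}=\frac{\lambda_1a_1}{\sqrt{q_1}} .
\]
Combining this with \eqref{lower}, we get
\begin{equation}\label{barrier}
\rho(z)\ge\frac{a_1}{\sqrt{q_1}}+\mu\frac{\|z-x\|}{\|z\|}-o(1),
\end{equation}
uniformly over all $z\in C$ with $\|z\|\ge1/2$ that make an angle of at most $\phi_1$ with $x$.

Let $B=\{z:\|z-x\|\le\|z\|\sin\phi_1\}$. Its points make an angle of at most $\phi_1$ with $x$ and satisfy $1/2\le\|z\|\le1/(1-\sin\phi_1)$. By \eqref{barrier}, $\rho\ge\rho^*-o(1)$ on $C\cap\partial B$.

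Take $u=c_0\Pi_{\lambda_0}x$. Since $(c_0+1)q_0=2p_0$, the vectors $u$ and $\Pi_{\lambda_0}x$ have the same limiting distance $\mu\lambda_0$ from $x$. Hence $\ell(\hat u)\to N_1$. By \eqref{start}, $\|\Psi(x^{(0)})\|\to N_0^2/\sqrt{q_0}$ and $J_{x^{(0)}}(\hat u)\to-W$. By convexity, every $z\in[\hat u,x^{(1)}]$ satisfies
\[
\ell(z)^2+W-o(1)\le2\|\Psi(x^{(0)})\|\,\|z\| .
\]
The left side is at least $2\ell(z)\sqrt{W-o(1)}$, so $\rho\le\bar\rho+o(1)$ on this segment. By Lemma~\ref{lem:basic}(i), the same bound holds on the whole polygonal path $\hat u,x^{(1)},x^{(2)},\dots$, which lies in $C$.

The angle between $\hat u$ and $x$ tends to $\phi_0<\phi_1$, and $\|\hat u\|$ has a positive limit, so \eqref{barrier} also holds at $\hat u$. By \eqref{C2}, for large $n$ the path starts inside $B$ and never meets $\partial B$. Thus $x^{(k)}\in B$ for all $k\ge1$.

\emph{Step 3: the entries outside $S$.} We claim that for each fixed $k$,
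\begin{equation}\label{off}
x^{(k)}_{S^c}=o(1),\qquad \ell(x^{(k)})=f(x^{(k)})+o(1).
\end{equation}
For $k=0$ this follows from \eqref{start}. Assume it for $z=x^{(k)}$, and let $z^+=x^{(k+1)}$ and $u=z^+_S$. The bounded vectors $\hat u$ and $z^+$ agree on $S$, so $\langle\Psi(z),\hat u-z^+\rangle=o(1)$. From $J_z(z^+)\le J_z(\hat u)$, \eqref{lower} and \eqref{lift}, we obtain
\[
f(z^+)-o(1)\le\ell(z^+)\le f(u)+o(1).
\]
Since $f(z^+)-f(u)=\mu(\|z^+-x\|-\|u-x\|)$ and $\|z^+-x\|^2=\|u-x\|^2+\|z^+_{S^c}\|^2$, the claim follows for $k+1$.

By a diagonal argument, \eqref{off} holds uniformly for $k\le I_n$, for some integers $I_n\le K_n$ tending to infinity. Lemma~\ref{lem:basic}(i) gives
\[
\sum_{k\ge1}\frac{\|x^{(k+1)}-x^{(k)}\|^2}{\|x^{(k+1)}\|^2}\le2\log\frac{\rho(x^{(1)})}{\inf_k\rho(x^{(k)})},
\]
and the right side is bounded by Step~2. Hence there are indices $1\le k_n<I_n$ for which $z=x^{(k_n)}$ and $z^+=x^{(k_n+1)}$ satisfy $z^+-z=o(1)$. By \eqref{off}, also $\ell(z^+)-\ell(z)=o(1)$.

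\emph{Step 4: a short step occurs only near the signal.} Suppose that, along a subsequence, $\|z-x\|\to\mu\lambda$ with $\lambda>0$. We may assume that $\ell(z)/\|z\|^2\to\beta>0$. The optimality of $z^+$ and the convexity of $\ell$ give
\[
\ell(z^+)\big(\ell(y)-\ell(z^+)\big)\ge\langle\Psi(z),y-z^+\rangle\qquad(y\in C).
\]
Let $\omega=\lambda\beta$ and take $y=\hat u$, where $u=\Pi_\lambda(x+\omega z_S)$. By \eqref{lift} and \eqref{off},
\[
f_\lambda(u)-\beta\langle z_S,u\rangle\ge f(u)-\beta\langle z_S,u\rangle\ge f_\lambda(z)-\beta\langle z_S,z\rangle-o(1).
\]
But $u$ minimizes the strongly convex function $f_\lambda-\beta\langle z_S,\cdot\rangle$. Hence $z=u+o(1)$, and so
\begin{equation}\label{fixed}
z=\Pi_\lambda(x+\omega z)+o(1).
\end{equation}

Since $z\in B$ and $\rho(z)\le\rho^*$, we have
\[
\omega\le\frac{\rho^*\sin\phi_1}{\mu}=\frac{a_1\tan\phi_1}{\mu p_1}\cos^2\phi_1+\sin^2\phi_1<1,
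\]
by \eqref{C1} and $\lambda_1a_1<p_1$. So $y\mapsto\Pi_\lambda(x+\omega y)$ is a contraction. Its fixed point is $c\,\Pi_\lambda x$ with $c=1/(1-\omega)$, and \eqref{fixed} gives $z=c\,\Pi_\lambda x+o(1)$.

Now pass to the limit in $\beta\|z\|^2=f(z)+o(1)$ and in $\|z-x\|^2$. With $a,p,q$ evaluated at $\lambda$, and using $\omega c=c-1$, we find
\[
(c^2-c)q=c\lambda a+\theta\lambda^2,\qquad \theta\lambda^2=c^2q-2cp+1 .
\]
As $p=q+\lambda a$, these equations force $cp=1$. Then $\theta\lambda^2=q/p^2-1=\tan^2\phi(\lambda)$. But $z\in B$ implies $\phi(\lambda)\le\phi_1$, so $\lambda\le\lambda_1$. This contradicts \eqref{C1}.

Therefore $z=x+o(1)$, and $\err(z)\to0$ by \eqref{off}. By (A1),
\[
D(h)\ge(\mu-\delta_n-\|v\|)\|h\|-\mu\|Ah\|,
\]
where $\|v\|^2\to1-(\E X)^2<\mu^2$. Lemma~\ref{lem:local} thus applies with a fixed $\gamma$, with $L=\mu$, and with $j=k_n<K_n$. For large $n$ this contradicts the choice of the runs.

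Item (ii). Apply (A2) with $u=-v$. The resulting $h\in\ker A$ satisfies $D(h)\le\|v\|(\mu+\delta_n-\|v\|)<0$ for large $n$. So $x$ is not stationary, whereas the limit of any convergent run is.
\end{proof}

By \eqref{start}, the relative error of the noiseless $\ell_1$ solution tends to $\mu\lambda_0$, which is positive whenever $\theta<1$. It remains to check that (C) reaches into this range.

\begin{corollary}\label{cor}
The following statements hold.
\begin{itemize}
\item[(i)] For every $X$ as above there is $\theta_0<1$ such that (C) holds for all $\theta>\theta_0$. This includes signals with Gaussian nonzero entries.
\item[(ii)] For Laplace nonzero entries, that is, for exponential $X$, condition (C) holds for all $\theta>1/2=1-(\E X)^2$. Thus exact recovery by \eqref{L} from the $\ell_1$ solution has a sharp threshold at $m=s\log(n/s)$.
\end{itemize}
\end{corollary}

\begin{proof}
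Item (i). Let $\sigma=\sqrt{1-(\E X)^2}\in(0,1)$. As $\lambda\to0$, \eqref{phi} and differentiation give
\[
\tan\phi(\lambda)=(\sigma+o(1))\lambda,\qquad a/\sqrt q=\E X-(\sigma^2+o(1))\lambda .
\]
Since $\sigma>\sigma^2$, we can fix a small $\lambda_1$ such that $\tan\phi(\lambda)\le(1+\sigma)\lambda/2$ on $(0,\lambda_1]$ and $a_1/\sqrt{q_1}+\sin\phi_1>\E X$. For $\theta\ge1$ we have $W=(\E X)^2$ and $\bar\rho=\E X$, so (C) holds. Since $\lambda_0\to0$ as $\theta\uparrow1$, it persists on an interval below $1$.

Item (ii). Here $\sqrt2X$ is exponential with mean one. With $t=\sqrt2\lambda$,
\[
a=e^{-t}/\sqrt2,\qquad q=e^{-t},\qquad p=(1+t/2)e^{-t}.
\]
Take $\lambda_1=3/\sqrt2$. For \eqref{C1} it suffices that $e^t\le(1+t/2)^2(1+t^2/4)$ on $(0,3]$. This inequality is equivalent to
\[
\sum_{j\ge5}\frac{t^{j-4}}{j!}\le\frac1{12t}+\frac1{48}.
\]
The left side increases and the right side decreases, so it is enough to check $t=3$. There $e^3<20.1<325/16$.

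We turn to \eqref{C2}. We have
\[
2(\rho^*)^2=\Big(e^{-3/2}+\sqrt{2\theta(1-6.25e^{-3})}\Big)^2\ge\big(0.223+0.8299\sqrt{2\theta}\big)^2 .
\]
This settles $\theta\ge1$, where $2\bar\rho^2=1$. Let $1/2<\theta<1$. The last expression is concave in $\theta$, and its endpoint values show that it is at least $1.108+1.68(\theta-1/2)$.

From now on $t=\sqrt2\lambda_0$, so that $\theta=2\int_0^1ye^{-ty}\,dy$. This function of $t$ is convex and decreasing. At $t=1.1$ its value is $0.4974\ldots$ and its slope is $-0.2992\ldots$. Hence $t<1.1$, which gives $\lambda_0<\lambda_1$, and $\theta\ge0.497+0.299(1.1-t)$. It follows that
\begin{equation}\label{num}
2(\rho^*)^2>1.65-t/2 .
\end{equation}

Put $Q=1+2(e^t-1-t)/t$. Then $c_0=1+t$, $\sqrt2N_0=e^{-t}Q$ and $N_1/N_0=1+t/Q$. Therefore
\[
2\bar\rho^2=\frac{e^{-t}Q^2}{Z},\qquad Z=\frac W{N_0^2}=2+2t-(1+t/Q)^2 .
\]
The numerator satisfies
\[
e^{-t}Q^2=\sum_{j\ge2}\frac{4+(-1)^j(j-1)(j-4)}{j!}\,t^{j-2}\le1+t+\frac{t^2}6+\frac{7t^4}{360}\le1+t+\frac{t^2}5,
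\]
because for $t\le1.1$ the terms from $j=6$ on alternate in sign and decrease in size.

If $t\le0.7$, then $Q\ge1+t$ gives
\[
Z\ge1+\frac{t^2(1+2t)}{(1+t)^2}\ge1+0.8t^2.
\]
Since $0.3-t+0.84t^2>0$, we get $2\bar\rho^2\le1.3\le1.65-t/2$.

Now let $0.7\le t\le1.1$. The function $Q$ is convex, with $Q(1.1)>2.64$ and $Q'(1.1)<2.4$. Hence $Q\ge2.4t$ and $Z\ge2t-0.01$. The concave quadratic
\[
(1.65-t/2)(2t-0.01)-(1+t+t^2/5)
\]
equals $0.009$ at $t=0.7$ and $0.067$ at $t=1.1$. So again $2\bar\rho^2\le1.65-t/2$.

In both cases $W>0$, and \eqref{num} gives \eqref{C2}. Sharpness follows from Theorem~\ref{thm:sub}(ii).
\end{proof}

\section{Conclusion}\label{sec:concl}

The boundedness assumption in the convergence theorem of \cite{JPST} can fail, but support reduction removes it for every full spark matrix. For Gaussian matrices, the original iteration is bounded and reaches the signal in ranges where its $\ell_1$ starting point does not. For Laplace amplitudes and sublinear sparsity, it needs asymptotically half as many measurements as $\ell_1$ minimization.

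Several questions remain. As in \cite{JPST}, we assume that the convex subproblems are solved exactly. We have proved local minimality of the limit only without noise. Condition (C) is sufficient and is sharp for Laplace amplitudes, but we have not determined the exact threshold for general amplitudes or for proportional sparsity.

\end{document}
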